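# TWO ENCODERS PRESERVE MECHANISM SPARSITY TO EVERY ORDER IN THE NOISE, AND ONE DOES NOT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Observation noise of size $\sigma$ makes a sparse latent transition look dense, typically through false dependencies of order $\sigma^2$. We ask how far frame-by-frame denoising can reduce them. The answer depends on whether the two frames share an encoder. With separate randomized encoders, which do not depend on the mechanism, false dependencies fall to $O(\sigma^s)$ for all mechanisms with $s$ bounded derivatives. This holds for every $s\ge2$ and under nonlinear mixing, with reconstruction error $O(\sigma)$. The main tool is a denoiser that makes any prescribed number of conditional error moments exactly constant given its output. For small additive noise and a uniformly continuous log-density, it preserves the parents of polynomial mechanisms exactly, with mean squared error arbitrarily close to that of the raw data. In contrast, a shared encoder of accuracy $O(\sigma)$ can beat order $\sigma^2$ in the worst case only if the latent law satisfies a wave equation. Generic laws do not.

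## 1 INTRODUCTION

Causal representation learning looks for latent variables whose dependencies describe how a system works (Schölkopf et al., 2021). In time series, a common design applies one encoder to every frame and fits a transition model to consecutive codes. Mechanism sparsity helps identify such a representation by requiring each coordinate to have few parents (Lachapelle et al., 2022; 2026).

Noise works against this requirement. Suppose that $Z_1^t$ depends only on $Z_1^{t-1}$, which is correlated with $Z_2^{t-1}$. A measurement of $Z_2^{t-1}$ then helps correct the measurement of $Z_1^{t-1}$, so it becomes a useful predictor of $Z_1^t$. This false edge persists with unlimited data.

Anonymous (2027) add a latent denoiser to a mechanism-sparsity model, calling the result LDMS. Their support theorem evaluates the *true* mechanism at denoised inputs. Their consistency theorem assumes that the law of the denoised pair approaches the clean law. At a fixed noise level, however, a learner faces the conditional law of one code given the preceding code. We call this the *induced mechanism* and ask: **how sparse can a denoiser make it?**

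The two frames place different demands on an encoder. A response code should have an error that ignores the other coordinates *given the true state*. An input code should have an error that ignores them *given the code*. We obtain three results.

1. Randomization can make any finite number of error moments exactly constant given the code, without differentiability of the latent density (Theorem 1).
2. Two encoders can therefore preserve sparsity to every order in the noise, and exactly for polynomial mechanisms under additive noise (Theorem 2 and Corollary 1).
3. For generic latent laws, a shared encoder stops at order $\sigma^2$ (Theorem 3). With raw responses, an input encoder that discards no information cannot in general pass order $\sigma^4$ (Proposition 2).

## 2 RELATED WORK

Measurement noise is known to create spurious Granger causality (Nalatore et al., 2007), and Chesher (1991) gives its leading effect on a regression. Errors independent of the *recorded* value, introduced by Berkson (1950), are more benign. Regression calibration replaces a covariate by its posterior mean and so obtains the Berkson property for the first moment (Carroll & Stefanski, 1990; Carroll et al., 2006). This is the closest predecessor of Theorem 1. Outside Gaussian models, the higher conditional moments generally still vary. We know of no earlier calibration that fixes an arbitrary number of them.

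Moment reconstruction and moment-adjusted imputation use the outcome to preserve its association with a covariate (Freedman et al., 2004; Thomas et al., 2011). Our input encoder never sees the outcome. Distributional denoisers recover the marginal law of a signal, in some cases to high order (Hyvärinen, 2024; Beyler & Bach, 2025; Liang, 2025a;b). They do not target its dependence on another frame.

Other methods correct the estimator and leave the data unchanged. These include deconvolution regression (Fan & Truong, 1993), higher-order bias corrections (Evdokimov & Zeleneev, 2023; 2024), and noisy nonlinear ICA (Hälvä et al., 2021). Our lower bounds concern representations and do not restrict those methods.

We borrow several ideas. Fixing error moments by added randomness comes from nonsubtractive dithering, which conditions on the signal (Gray & Stockham, 1993). Our response encoder combines this with iterated bias correction (Hall & Martin, 1988). The proof of Theorem 3 uses exchangeable pairs (Stein, 1986), and wave equations for Markov kernels appear in Bakry & Huet (2008).

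## 3 MODEL AND DENOISING METHOD

### 3.1 Temporal Model

Write $Z=Z^{t-1}$, $Z'=Z^t$, and $A=A^{t-1}$. As in Anonymous (2027), we fix the latent coordinates and consider

$$X=g(Z)+\sigma\epsilon,\qquad X'=g(Z')+\sigma\epsilon',\qquad Z_i'=f_i(Z_{\mathrm{Pa}_z(i)},A_{\mathrm{Pa}_a(i)})+\eta_i. \tag{1}$$

The variables $(Z,A),\eta,\epsilon,\epsilon'$ are independent, and $\epsilon,\epsilon'$ have the same law. All noises are centered, and $Z'$ is square integrable.

**Assumption 1 (Observations).** *The map $g:\mathbb R^d\to\mathbb R^p$ has a left inverse $h:\mathbb R^p\to\mathbb R^d$. Both are smooth, with bounded derivatives of each positive order. Also, $\mathbb E e^{c|\epsilon|}<\infty$ for every $c$.*

Measure the local variation of a positive continuous density $\rho$ by

$$\operatorname{osc}_\tau(y)=\int\left|\frac{\rho(y+\tau x)}{\rho(y)}-1\right|e^{-|x|}\,dx.$$

**Assumption 2 (Latent law).** *The vector $Z$ has all moments. Given $A=a$, it has a positive continuous density $\rho_a$, and $\sup_{|y|\le\tau^{-1/2}}\operatorname{osc}_\tau(y)\to0$ as $\tau\to0$, uniformly in $a$.*

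The limit holds for any finite mixture of nondegenerate Gaussians. If $\log\rho$ is uniformly continuous, it holds with the supremum over all $y$.

### 3.2 Induced Mechanisms and Leakage

An input encoder draws $V\in\mathbb R^d$ given $(X,A)$. A response encoder independently draws $V'\in\mathbb R^d$ given $X'$. Both may depend on $\sigma$. An encoder is *accurate* if $\mathbb E|V-Z|^N=O(\sigma^N)$ for every $N$, and likewise for $V'-Z'$. It is *shared* if the same kernel produces $V$ from $X$ and $V'$ from $X'$.

Let $[F]_s$ be the largest supremum norm among the latent derivatives of $F$ of orders $1,\dots,s$. For a feature $\psi:\mathbb R\to\mathbb R$, the induced mechanism is

$$\widetilde F_{i,\psi}(v,a)=\mathbb E[\psi(V_i')\mid V=v,A=a].$$

We write $\widetilde f_i$ when $\psi(x)=x$. The *leakage* is the part that the true parents cannot explain:

$$\Lambda_{s,M}=\max_i\ \sup_{[\psi]_s\le1}\ \inf_{[\gamma]_s\le M}\big\|\widetilde F_{i,\psi}(V,A)-\gamma(V_{\mathrm{Pa}_z(i)},A_{\mathrm{Pa}_a(i)})\big\|_2. \tag{2}$$

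Some regularity of $\gamma$ is needed, since one real coordinate could otherwise store all the others in its digits.

### 3.3 Moment Calibration

Suppose that a preliminary code has the form $U=Z+\tau(e_0+e_1)$. Here $e_0$ is independent of $Z$, while $e_1$ is small and may depend on the state. Let $\mathcal P_m$ be the polynomials of degree at most $m$. Our target is

$$\mathbb E[q(Z)\mid V=v]=Hq(v):=\mathbb E\,q\big(v+\tau(\xi-e_0)\big)\qquad(q\in\mathcal P_m), \tag{3}$$

where $\xi$ is an independent standard Gaussian vector. Thus the moments of $Z-V$ through order $m$ should not depend on $V$.

Rescale so that $\tau=1$. Let $\varphi$ be the standard Gaussian density. Fix a smooth $\chi\ge0$, supported in $(-1,1)^d$, whose integer translates sum to one. Call $n\in\mathbb Z^d$ *flat* if $\operatorname{osc}_1(n)\le\omega$, where $\omega$ is a small constant. Translate a flat point to the origin and set

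$$\langle b,q\rangle=\frac{\mathbb E[b(U)q(Z)]}{\rho(0)},\qquad \ell_v(q)=\langle\varphi(v-\cdot),q\rangle.$$

Find $r\in\mathcal P_m$, and then $b_v\in\mathcal P_m$ for each $v$, such that for all $q\in\mathcal P_m$,

$$\int\chi(v)r(v)Hq(v)\,dv=\int\chi(v)\ell_v(q)\,dv, \tag{4}$$

$$\langle\chi b_v,q\rangle=r(v)Hq(v)-\ell_v(q). \tag{5}$$

Denote the solution at $n$ by $b^n$. Given $U=u$, draw $V$ from

$$K(u,v)=\varphi(v-u)+\sum_{n\text{ flat}}\chi(v-n)\chi(u-n)\,b^n_{v-n}(u-n). \tag{6}$$

Equation (5) corrects the moments. Equation (4) ensures that the correction has total mass zero.

For additive standard Gaussian noise, integration by parts in the original units gives $\mathbb E[b(U)Z^\alpha]=\mathbb E[((u-\sigma^2\nabla)^\alpha b)(U)]$. The factor $\rho(0)$ cancels from $b_v$. The two linear systems then involve only averages over single noisy frames.

## 4 THEORETICAL ANALYSIS

Appendix B contains the proofs.

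### 4.1 Exact Calibration

**Theorem 1 (Berkson moments of any order).** *Fix $m\ge1$ and a law for $e_0$ with $\mathbb E e^{4|e_0|}<\infty$. There are $\omega,C>0$, depending only on these and on $d$, with the following property. Let $Z$ have a positive continuous density, and suppose that $\mathbb E[e^{|e_1|/\omega}\mid Z]\le2$. Then (6) is a Markov kernel. In the original units,*

$$\frac12\le\frac{K(u,v)}{\varphi_\tau(v-u)}\le\frac32,\qquad |\nabla_v\log K(u,v)|\le\frac C\tau\Big(1+\frac{|v-u|}\tau\Big). \tag{7}$$

*Identity (3) holds exactly at every $v$ such that $\operatorname{osc}_\tau\le\omega$ on $v+[-\tau,\tau]^d$.*

The threshold $\omega$ is fixed, so exactness does not require a vanishing-noise limit.

### 4.2 Preservation of Sparse Mechanisms

**Theorem 2 (Two encoders).** *Fix an integer $s\ge2$. Under Assumptions 1–2, there are accurate input and response encoders that do not depend on $f$, its graph, or the law of $\eta$, with the following property. If $[f]_s\le L_f$, then for small $\sigma$,*

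$$\Lambda_{s,M}\le C\sigma^s.$$

*The induced mechanism strengths satisfy*

$$\|\partial_j\widetilde f_i(V,A)\|_2\le C\sigma^{s-1}\qquad(j\notin\mathrm{Pa}_z(i)),$$

$$\big|\,\|\partial_j\widetilde f_i(V,A)\|_2-\|\partial_jf_i(Z,A)\|_2\big|\le C\sigma\qquad(j\in\mathrm{Pa}_z(i)).$$

*The constants $C,M$ depend on the transition only through $L_f$.*

The encoders turn the noise into a blur of the mechanism that is the same at every location, up to the stated error. Such a blur changes a function without giving it new arguments.

**Corollary 1 (Exact parents at nearly unchanged error).** *Under Assumptions 1–2, let $g$ be the identity and let the functions $\log\rho_a$ be uniformly equicontinuous. Fix $m\ge2$ and $\lambda>0$, and take $V'=X'$. For all sufficiently small $\sigma$, there is an input encoder with*

$$\mathbb E|V-Z|^2=\sigma^2\big(\mathbb E|\epsilon|^2+\lambda^2d\big)$$

*such that $\widetilde f_i$ has exactly the latent and auxiliary parents of $f_i$, simultaneously for all mechanisms that are polynomial in $z$ of degree at most $m$.*

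No threshold or minimum edge strength is needed.

### 4.3 The Obstruction for a Shared Encoder

**Assumption 3 (Setting of the lower bounds).** *Assumption 1 holds, $d\ge2$, $\epsilon$ is standard Gaussian, and there is no auxiliary input. The density $\rho$ of $Z$ and its marginals $\rho_1,\rho_2,\rho_{12}$ are smooth and positive.*

Define $k(x,y)=\rho_{12}(x,y)/(\rho_1(x)\rho_2(y))$. We use the transition $Z'=Z$, which has a diagonal graph and is stationary for every $\rho$. The encoder may know this transition.

**Theorem 3 (Wave equation).** *Under Assumption 3, let $Z'=Z$, $s\ge4$, and $M<\infty$. Suppose that an accurate shared encoder satisfies $\liminf_{\sigma\to0}\Lambda_{s,M}/\sigma^2=0$. Then there are $c>0$ and $\beta_1,\beta_2\in L^1(\mathbb R)$, with $\beta_i\ge c\rho_i$, such that*

$$\frac1{\rho_1(x)}\,\partial_x\big(\beta_1(x)\,\partial_xk\big)=\frac1{\rho_2(y)}\,\partial_y\big(\beta_2(y)\,\partial_yk\big) \tag{8}$$

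*in the sense of distributions.*

Call $\rho$ *obstructed* if no such coefficients exist.

**Proposition 1 (Obstruction is generic).** *Every density in Assumption 3 has arbitrarily small smooth, compactly supported perturbations that are obstructed. They remain obstructed under further changes of $k$ that are sufficiently small in $C^2([0,1]^2)$.*

For an obstructed law, every accurate shared encoder has leakage at least $c'\sigma^2$ for small $\sigma$. The same bound holds for the worst case over $Z'=Z+\eta$ with $\eta\sim\mathcal N(0,vI)$ and $0<v\le1$ (Appendix B.5). Theorem 2 is uniform over this class.

When $g$ is the identity and $\rho$ has finite Fisher information, the raw observations already have leakage $O(\sigma^2)$ for large enough $M$. Indeed, Taylor's and Tweedie's formulas give $\|\mathbb E[F(Z)\mid X]-F(X)\|_2\le C[F]_2\sigma^2$. For obstructed laws of this kind, shared denoising cannot improve the worst-case order at all.

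### 4.4 Information Loss and the Optimal Exponent

In this subsection, $g$ is the identity and $V'=X'$. This response encoder adds no false parents, so all leakage comes from the input.

**Proposition 2 (Lossless encoders).** *Under Assumption 3, let $Z'=Z$, $s\ge5$, and $M<\infty$. Suppose that $\partial_1^2\log\rho$ is not a function of $z_1$ alone. Every accurate input encoder for which $X$ is a measurable function of $V$ satisfies $\liminf_{\sigma\to0}\Lambda_{s,M}/\sigma^4>0$.*

This covers the posterior mean and half-step Tweedie denoising, which are gradients of strictly convex functions. Theorem 2 therefore improves on regression calibration by arbitrarily many orders.

**Proposition 3 (The exponent $s$).** *Let $d\ge2$, let the noise be standard Gaussian, and put $\delta=1/\log(1/\sigma)$ and $\ell=\delta\sigma$. Take*

$$\rho(z)=\varphi(z)\big(1+\delta\sin(z_1/\ell)\sin z_2\big),\qquad f_1(z)=\ell^s\sin(z_1/\ell).$$

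*Every accurate input encoder whose output density is bounded below on $[0,1]^d$, uniformly in $\sigma$, has $\Lambda_{s,M}\ge c\,\delta^{s+1}\sigma^s$ for small $\sigma$ and every $M$.*

Our input encoder meets this density condition and has leakage $O(\sigma^s)$ along this family. Its exponent is thus optimal among such encoders.

## 5 EXAMPLES

**Gaussian laws are exceptional.** Let $Z\sim\mathcal N(0,\Sigma)$ and $X=Z+\sigma\epsilon$ with standard Gaussian noise. Add independent Gaussian noise until the total error covariance is $\lambda\sigma^2\Sigma$, where $\lambda\Sigma\succeq I$. Then $Z-V/(1+\lambda\sigma^2)$ is independent of $V$, and $V'-Z'$ is independent of $Z'$. This shared encoder creates no false parents. The temporal benchmarks of Anonymous (2027) use $Z\sim\mathcal N(0,I)$, so $k=1$ and they cannot reveal the obstruction in Theorem 3.

**Two Gaussian components suffice for obstruction.** Let $\rho=\frac12\mathcal N(0,I)+\frac12\mathcal N(\mathbf 1,4I)$. Let $\phi_0,\phi_1$ be the univariate component densities, and set $\pi=(\phi_0-\phi_1)/(\phi_0+\phi_1)$. Then $k=1+\pi(x)\pi(y)$. Separating variables in (8) gives $(\beta_1\pi')'=\lambda(\phi_0-\phi_1)$. Hence

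$$\beta_1(x)\pi'(x)=C+\lambda\big[\Phi(x)-\Phi((x-1)/2)\big].$$

Since $\pi'$ is bounded and $\beta_1$ is integrable, $C=0$. The left side changes sign at $x=-1/3$. The right side either vanishes identically or changes sign only at $x=-1$. The law is therefore obstructed. It also satisfies Assumption 2, so two encoders reach every order while one stops at $\sigma^2$.

## 6 LIMITATIONS AND FUTURE WORK

These are population results in fixed latent coordinates. The construction uses the observation model and the latent marginal, and its constants depend on $d$ and $s$. We give no sample-complexity bounds or experiments. We preserve lagged parent sets, but uncertainty about a common parent can still correlate its children.

Theorem 3 is a worst-case statement, and its accuracy condition excludes encoders that make large errors with polynomially small probability. We do not claim that (8) is sufficient for a good shared encoder. Classifying the exceptional laws, and learning the two encoders jointly with the decoder, remain open.

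## A NOTATION

The density of $\mathcal N(0,\tau^2I)$ is $\varphi_\tau$, and $\Phi$ is the standard normal distribution function. The norm $\|\cdot\|_2$ is the $L^2$ norm of a random variable. We fix any norm on the finite-dimensional space $\mathcal P_m$. An event is *negligible* if its probability is $O(\sigma^N)$ for every $N$. For the kernel (6) and a function $Y$ of $(Z,U)$, we use the version

$$\mathbb E[Y\mid V=v]=\frac{\mathbb E[Y K(U,v)]}{\mathbb E K(U,v)}.$$

## B PROOFS

### B.1 Proof of Theorem 1

Take $\tau=1$ and $\omega\le1/8$. The constants below do not depend on $\omega$ or $\rho$. Work at a flat point translated to the origin.

**Comparison with a constant density.** Set $Jq(u)=\mathbb Eq(u-e_0)$ and

$$\langle b,q\rangle_0=\int\mathbb E[b(z+e_0)]\,q(z)\,dz=\int b\,Jq.$$

Then $\langle\varphi(v-\cdot),q\rangle_0=Hq(v)$. Both $J$ and $H$ preserve the top-degree part of a polynomial, so both are bijections of $\mathcal P_m$.

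Suppose that $|b(u)|+|\nabla b(u)|\le e^{-2|u|}$. Then $|\mathbb Eb(z+e_0)|\le Ce^{-2|z|}$. The mean value theorem and Cauchy–Schwarz give

$$\big|\mathbb E[b(U)\mid Z=z]-\mathbb Eb(z+e_0)\big|\le e^{-2|z|}\,\mathbb E\big[|e_1|e^{2|e_0|+2|e_1|}\mid Z=z\big]\le C\omega e^{-2|z|}.$$

Also $|q(z)|e^{-2|z|}\le C\|q\|e^{-|z|}$. By flatness, replacing $\rho(z)/\rho(0)$ by one in $\langle b,q\rangle$ costs at most $C\omega\|q\|$. Therefore

$$|\langle b,q\rangle-\langle b,q\rangle_0|\le C\omega\|q\|. \tag{9}$$

Up to a constant factor, (9) applies to $\varphi(v-\cdot)$ and its $v$-derivatives for $v\in[-1,1]^d$. It also applies to $\chi b$ for $b$ in the unit ball of $\mathcal P_m$.

**Solving the systems.** The form $(r,q)\mapsto\int\chi rq$ is positive definite on $\mathcal P_m$. Since $H$ is bijective, (4) has a unique solution. By (9), $\|r-1\|\le C\omega$.

Likewise, $(b,q)\mapsto\int\chi b\,Jq$ is nondegenerate. For small $\omega$, (9) shows that $(b,q)\mapsto\langle\chi b,q\rangle$ is nondegenerate with a uniformly bounded inverse. The right side of (5) and its $v$-gradient are $O(\omega\|q\|)$ on $[-1,1]^d$. Hence (5) has a unique solution, smooth in $v$, with

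$$\|b_v\|+\|\nabla_vb_v\|\le C\omega\qquad(v\in[-1,1]^d). \tag{10}$$

Multiply (5) by $\chi(v)$ and integrate. The right side vanishes by (4), so nondegeneracy gives $\int\chi(v)b_v\,dv=0$.

**Properties of the kernel.** The last identity gives $\int K(u,v)\,dv=1$. At most $2^d$ corrections in (6) are nonzero at any point. They are supported where $|u-v|_\infty\le2$, and $\varphi(v-u)$ is bounded below there. For small $\omega$, (10) therefore gives (7).

Finally, suppose that every $n$ with $\chi(v-n)\ne0$ is flat. Write $\varphi(v-u)=\sum_n\chi(v-n)\varphi(v-u)$ and apply (5) at each $n$. Since $H$ commutes with translations,

$$\mathbb E[K(U,v)q(Z)]=\Big(\sum_n\chi(v-n)\rho(n)r^n(v-n)\Big)Hq(v).$$

Dividing by the same identity for $q=1$ proves (3). ∎

### B.2 Proof of Theorem 2

Set $m=s-1$ and $\tau=L\sigma$, where $L\ge1$ is a large fixed constant and $\sigma\le1$. At state $z$, the preliminary code is $U=h(g(z)+\sigma\epsilon)=z+\sigma e$, with

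$$e=\int_0^1Dh(g(z)+t\sigma\epsilon)\,\epsilon\,dt,\qquad |\partial_z^\alpha e|\le C_\alpha|\epsilon|.$$

**Input encoder.** Apply Theorem 1 conditionally on $A=a$, with $e_0=0$ and $e_1=e/L$. Its noise condition holds for large $L$. The linear systems are measurable in $a$. By Assumption 2, identity (3) holds on $|v|<\tau^{-1/2}/2$ for small $\sigma$. Accuracy follows from (7).

**Response encoder.** Let $U'=h(X')$ and $V'=U'+\tau\zeta$. Suppose that, given $U'=u$, the vector $\zeta$ has moments $\mu_\alpha(u)$ for $|\alpha|\le m$. Given $Z'=z$, the moments of $(V'-z)/\tau=\zeta+e/L$ are $(I+T+N)\mu$, where

$$(T\mu)_\alpha(z)=\mathbb E\mu_\alpha(z+\sigma e)-\mu_\alpha(z),$$

$$(N\mu)_\alpha(z)=\sum_{\beta\le\alpha,\ \beta\ne\alpha}\binom\alpha\beta\,\mathbb E\big[\mu_\beta(z+\sigma e)(e/L)^{\alpha-\beta}\big].$$

The mean value formula and the chain rule give, for every $j$,

$$\|T\mu\|_{C^j}\le C_j\sigma\|\mu\|_{C^{j+1}},\qquad \|N\mu\|_{C^j}\le C_jL^{-1}\|\mu\|_{C^j}.$$

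With respect to the degree $|\alpha|$, the operator $T$ is diagonal and $N$ is strictly triangular. Any product containing more than $m$ factors $N$ therefore vanishes. Put $\mu^0_\alpha=\mathbb E\xi^\alpha$ and choose

$$\mu=\sum_{j=0}^{m+s-1}(-T-N)^j\mu^0.$$

Every nonzero product in $(T+N)^{m+s}$ contains at least $s$ factors $T$. Thus, uniformly in $z$,

$$(I+T+N)\mu=\mu^0-(-T-N)^{m+s}\mu^0=\mu^0+O(\sigma^s).$$

Since $T\mu^0=0$, we have $\mu_0=1$ and $\|\mu-\mu^0\|_\infty\le C/L$. Choose $c_u\in\mathcal P_m$ with $\int\chi(x)c_u(x)x^\alpha dx=\mu_\alpha(u)-\mu^0_\alpha$ for $|\alpha|\le m$. For large $L$, the function $\varphi+\chi c_u$ is a probability density between $\varphi/2$ and $3\varphi/2$. Draw $\zeta$ from it. This encoder is accurate, and Taylor's formula gives, for $[\psi]_s\le1$,

$$\big|\mathbb E[\psi(V_i')\mid Z'=z]-\mathbb E\psi(z_i+\tau\xi_i)\big|\le C\sigma^s. \tag{11}$$

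**Combining the encoders.** Let $F(z,a)=\mathbb E\psi(f_i(z,a)+\eta_i+\tau\xi_i)$. Both $F$ and $HF$ depend only on the true parents. Their seminorms $[\cdot]_s$ are bounded by a constant $M$ determined by $d,s,L_f$. By (11) and conditional independence,

$$\widetilde F_{i,\psi}(v,a)=\mathbb E[(F+D)(Z,a)\mid V=v,A=a],\qquad |D|\le C\sigma^s.$$

Fix $a$ and $v_0$. Put $\nu=s$ if $|v_0|<\tau^{-1/2}/2$, and $\nu=1$ otherwise. Let $R$ be the remainder after Taylor expansion of $F(\cdot,a)$ at $v_0$ through degree $\nu-1$. Then $|R(z)|\le C|z-v_0|^\nu$. In both cases, the Taylor polynomial satisfies (3) near $v_0$. In that neighborhood,

$$\widetilde F_{i,\psi}-HF=\mathbb E[R(Z)+D\mid V=v,A=a]-HR(v).$$

Differentiating the formula in Appendix A gives $\nabla_v\mathbb E[Y\mid V=v]=\operatorname{Cov}(Y,\nabla_v\log K(U,v)\mid V=v)$. Set $W=1+(|Z-V|+|U-V|)/\tau$. By (7), at $v_0$,

$$|\widetilde F_{i,\psi}-HF|+\tau|\nabla_v(\widetilde F_{i,\psi}-HF)|\le C\tau^\nu\,\mathbb E[W^{s+1}\mid V=v_0,A=a].$$

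Each moment of $W$ is bounded, and the event $|V|\ge\tau^{-1/2}/2$ is negligible. Hölder's inequality yields

$$\|\widetilde F_{i,\psi}-HF\|_2+\sigma\|\nabla_v(\widetilde F_{i,\psi}-HF)\|_2\le C\sigma^s.$$

Taking $\gamma=HF$ proves the leakage bound. For $\psi(x)=x$, we have $F=f_i$ and $\partial_jHF=H\partial_jf_i$. This derivative vanishes for a nonparent. For a parent, $\|H\partial_jf_i(V,A)-\partial_jf_i(Z,A)\|_2=O(\sigma)$. Both strength bounds follow. ∎

### B.3 Proof of Corollary 1

Apply Theorem 1 conditionally on $A$, with $\tau=\lambda\sigma$, $e_0=\epsilon/\lambda$, and $e_1=0$. Uniform equicontinuity gives

$$|\log\rho_a(y+\tau x)-\log\rho_a(y)|\le o(1)(1+|x|)$$

uniformly in $a,y,x$. For small $\sigma$, every point is therefore flat and (3) holds everywhere. Its quadratic case gives the mean squared error, and its general case gives $\widetilde f_i=Hf_i$.

The operator $H$ is injective on $\mathcal P_m$. It commutes with latent derivatives and with differences in $a$. Any such derivative or difference thus vanishes identically in $z$ for $Hf_i$ exactly when it does for $f_i$. ∎

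### B.4 An Interpolation Lemma

The lower bounds allow arbitrary measurable encoders. The next lemma shows that a small, smooth function cannot read information stored in the fine digits of a code.

**Lemma 1.** *Under Assumption 3, let $V$ be accurate. Let $S=I\times S'$, where $I$ is a compact interval and $S'$ is a compact box or $\mathbb R^{d-1}$. Suppose that $r=r_\sigma$ satisfies $[r]_s\le C$ and $\|r(V_1)\mathbf 1_S(Z)\|_2=O(\sigma^a)$, where $0<a<s$. Then*

$$\|(r(V_1)-r(Z_1))\mathbf 1_S(Z)\|_2=O(\sigma^b)\qquad\text{for every }b<a+1-a/s.$$

*Proof.* We may assume that $S$ has nonempty interior. Fix $\kappa\in(a/s,1)$. The event $|V-Z|>\sigma^\kappa$ is negligible. Since $r$ is uniformly Lipschitz, we may discard it.

Partition $I$ into intervals $J$ of equal length $\ell\asymp\sigma^{a/s}$, so that $\sigma^\kappa=o(\ell)$. Set $\delta_J^2=\mathbb E[r(V_1)^2;\,Z\in S,\,Z_1\in J]$. Divide $J$ into $2s$ equal pieces and keep alternate pieces. For each kept piece, the event that $Z\in S$, that $Z_1$ lies in the piece, and that $|V-Z|\le\sigma^\kappa$ has probability at least $c\ell$. Some $y$ within $\sigma^\kappa$ of the piece therefore satisfies $|r(y)|\le C\delta_J\ell^{-1/2}$.

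These $s$ points are separated by at least $c\ell$. Apply Lagrange interpolation at these points to the degree-$(s-1)$ Taylor polynomial of $r$ at the center of $J$. Together with the Taylor remainder, this gives

$$|r'|\le C\ell^{-1}(\delta_J\ell^{-1/2}+\ell^s)$$

on the $\ell$-neighborhood of $J$. There are $O(1/\ell)$ intervals, each has probability $O(\ell)$, and $\sum_J\delta_J^2=O(\sigma^{2a})$. The squared norm in question is thus at most

$$C\sigma^{2\kappa}\ell^{-2}(\sigma^{2a}+\ell^{2s})=O(\sigma^{2(a+\kappa-a/s)}).$$

Take $\kappa$ close to one. ∎

### B.5 Proof of Theorem 3

Work along a sequence on which $\Lambda_{s,M}=o(\sigma^2)$. By accuracy, the matrices $B_\sigma(z)=\sigma^{-2}\operatorname{Cov}(V\mid Z=z)$ are bounded in $L^2(\rho)$. Pass to a subsequence with a symmetric weak limit $B$.

**Step 1: the diagonal of $B$ is positive.** Let $R(z)=\mathbb E[V_1\mid Z=z]$. Differentiating the Gaussian likelihood gives

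$$\partial_1R(z)=\sigma^{-1}\operatorname{Cov}\big(V_1,\epsilon\cdot\partial_1g(z)\mid Z=z\big).$$

Hence $B_{\sigma,11}\ge c(\partial_1R)^2$. Accuracy gives $R\to z_1$ in $L^1_{\mathrm{loc}}$, so $\partial_1R\to1$ as distributions. For any smooth, compactly supported probability density $\zeta$,

$$\int\zeta B_{\sigma,11}\ge c\Big(\int\zeta\,\partial_1R\Big)^2\longrightarrow c.$$

Thus $B_{11}\ge c$ almost everywhere. The same argument applies to $B_{22}$.

**Step 2: exchangeability.** Fix $\psi\in C_c^\infty(\mathbb R)$ and put $D=\mathbb E[\psi(V_1')-\psi(V_1)\mid V]$. Every moment of $D/\sigma$ is bounded. The leakage hypothesis supplies $r=\gamma-\psi$ with

$$[r]_4\le C,\qquad \|D-r(V_1)\|_2=o(\sigma^2). \tag{12}$$

Since the encoder is shared, $V$ and $V'$ are independent and identically distributed given $Z$. For Lipschitz $w$, it follows that

$$\mathbb E[Dw(V)]=-\tfrac12\mathbb E\big[(\psi(V_1')-\psi(V_1))(w(V')-w(V))\big]. \tag{13}$$

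If $w$ is fixed and has a bounded continuous gradient, expand both increments at $Z$. The remainders are $o(\sigma)$ in $L^2$ by accuracy and dominated convergence. Hence

$$\sigma^{-2}\mathbb E[Dw(V)]\longrightarrow-\mathbb E\big[\psi'(Z_1)(B\nabla w)_1(Z)\big]. \tag{14}$$

**Step 3: replacing $V_1$ by $Z_1$.** By (12), $\|r(V_1)\|_2=O(\sigma)$. Lemma 1 with $s=4$ and $a=1$ gives, for every compact interval $I$,

$$\|(r(V_1)-r(Z_1))\mathbf 1_I(Z_1)\|_2=O(\sigma^{1.74}).$$

Take $0\le\zeta\in C_c^\infty(\mathbb R)$ and $w(v)=\zeta(v_1)r(v_1)$. Then

$$w(V)-w(Z)=(\zeta(V_1)-\zeta(Z_1))\,r(V_1)+\zeta(Z_1)(r(V_1)-r(Z_1)).$$

The first term is $O(\sigma^2)$ in $L^2$, by (12) and the moment bounds on $D$. The second is $O(\sigma^{1.74})$. Equations (12)–(13) now give $\mathbb E[\zeta(V_1)r(V_1)^2]=O(\sigma^{2.74})$.

Choose $\zeta=1$ on the unit neighborhood of $I$, and discard the negligible event $|V-Z|>1$ using (12). This proves the first bound below. The second follows from Lemma 1, because $1.37+1-1.37/4>2$:

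$$\|r(V_1)\mathbf 1_I(Z_1)\|_2=O(\sigma^{1.37}),\qquad \|(r(V_1)-r(Z_1))\mathbf 1_I(Z_1)\|_2=o(\sigma^2). \tag{15}$$

**Step 4: the equation.** Let $w$ be bounded, have a bounded continuous gradient, and vanish for $z_1$ outside a compact interval. Suppose that $\mathbb E[w(Z)\mid Z_1]=0$. Then $\mathbb E[r(Z_1)w(Z)]=0$, so

$$\mathbb E[r(V_1)w(V)]=\mathbb E[r(V_1)(w(V)-w(Z))]+\mathbb E[(r(V_1)-r(Z_1))w(Z)].$$

Outside a negligible event, both integrands vanish unless $Z_1$ lies in a fixed compact interval. Both terms are therefore $o(\sigma^2)$ by (15). By (12), the limit in (14) is zero.

For $\theta\in C_c^\infty(\mathbb R)$, define the smooth function

$$T_1\theta(x)=\mathbb E[\theta(Z_2)\mid Z_1=x]=\int\theta(y)k(x,y)\rho_2(y)\,dy.$$

Take $w(z)=\zeta(z_1)(\theta(z_2)-T_1\theta(z_1))$, with $\zeta=1$ near the support of $\psi$. Put $\beta_i(x)=\rho_i(x)\mathbb E[B_{ii}\mid Z_i=x]$. These functions are integrable and satisfy $\beta_i\ge c\rho_i$. The vanishing of (14) reads

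$$\mathbb E[\psi'(Z_1)\theta'(Z_2)B_{12}]=\iint\psi'(x)\theta(y)\,\beta_1(x)\rho_2(y)\,\partial_xk\,dx\,dy.$$

Exchanging the coordinates gives

$$\mathbb E[\psi'(Z_1)\theta'(Z_2)B_{21}]=\iint\psi(x)\theta'(y)\,\rho_1(x)\beta_2(y)\,\partial_yk\,dx\,dy.$$

The left sides agree because $B$ is symmetric. Product test functions determine a distribution, so (8) follows. ∎

**Gaussian innovations.** The proof uses only compactly supported features. For these, $z\mapsto\mathbb E[\psi(V_i')\mid Z'=z]$ is bounded and continuous. At fixed $\sigma$, the induced mechanism for $Z'=Z+\eta$ therefore converges in $L^2$ to that for $Z'=Z$ as the innovation variance tends to zero. Distance to a fixed set is continuous, which proves the worst-case statement in Section 4.3.

### B.6 Proof of Proposition 1

Fix a $4\times4$ grid $(x_a,y_b)$ in $(0,1)^2$. Suppose that (8) holds and that $k_x,k_y$ are nonzero on the grid. Testing (8) in $y$ gives

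$$(\beta_1(T_1\theta)')'=-\rho_1\int\theta'\beta_2\,k_y\,dy.$$

The right side is smooth in $x$. Choosing $\theta$ with $(T_1\theta)'(x_a)\ne0$ shows that $\beta_1$ is smooth near $x_a$. Likewise, $\beta_2$ is smooth near $y_b$. At each grid point,

$$k_{xx}\frac{\beta_1}{\rho_1}(x_a)+k_x\frac{\beta_1'}{\rho_1}(x_a)-k_{yy}\frac{\beta_2}{\rho_2}(y_b)-k_y\frac{\beta_2'}{\rho_2}(y_b)=0.$$

These are 16 homogeneous linear equations in the 16 displayed ratios. The solution is nonzero because $\beta_i\ge c\rho_i$, so the determinant vanishes.

As a polynomial in the 64 derivative values of $k$, this determinant is not zero. To see this, match the two points with $a+b$ even in each grid row to that row's two unknowns. Match the two remaining points in each grid column to that column's two unknowns. Setting the matched coefficients to one and the others to zero gives a signed permutation matrix.

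Hence $\rho$ is obstructed whenever the determinant and all the values $k_x,k_y$ on the grid are nonzero. This condition is open in $C^2([0,1]^2)$.

To reach it, add $b(z_1,z_2)\zeta(z_3,\dots,z_d)$ to $\rho$. Here $\zeta$ is a smooth, compactly supported probability density, omitted when $d=2$, and $b\in C_c^\infty$ has zero marginals. This changes $k$ by $b/(\rho_1\rho_2)$. A finite-dimensional space spanned by products of mean-zero bump functions realizes all changes of the 64 values. Almost every sufficiently small $b$ in that space keeps $\rho$ positive and satisfies the condition. ∎

### B.7 Proof of Proposition 2

Suppose that $\Lambda_{s,M}=o(\sigma^4)$ along a sequence. Choose a compact box $S=I\times S'$ on which $\partial_1^2\log\rho$ is not a function of $z_1$. Write $\approx$ for equality up to $o(\sigma^4)$ in $L^2$ on $\{Z\in S\}$.

Let $\psi\in C_c^\infty$ equal $x^2$ near $I$, and put $\mu=\mathbb E[X_1'\mid X]$. Since $V$ determines $X$, the law of $X'$ given $V$ equals its law given $X$. There are thus $\gamma_1,\gamma_2$ with bounded seminorms such that

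$$\gamma_1(V_1)\approx\mu,\qquad \gamma_2(V_1)\approx\mathbb E[\psi(X_1')\mid X].$$

All moments of $(X_1'-\mu)/\sigma$ and $(\mu-Z_1)/\sigma$ are bounded. Expand $\psi$ at $\mu$ through degree four. On $\{Z\in S\}$, outside a negligible event, $\psi$ is quadratic near $\mu$. Therefore

$$\mathbb E[\psi(X_1')\mid X]-\psi(\mu)\approx\operatorname{Var}(X_1'\mid X)=2\sigma^2+\sigma^4\partial_1^2\log(\rho*\varphi_\sigma)(X).$$

The equality uses the second-order Tweedie formula $\operatorname{Var}(Z_1\mid X)=\sigma^2+\sigma^4\partial_1^2\log(\rho*\varphi_\sigma)(X)$ (Efron, 2011).

Set $r=\gamma_2-\psi\circ\gamma_1-2\sigma^2$, so that $[r]_s\le C$. Since $\rho*\varphi_\sigma\to\rho$ locally in $C^2$,

$$r(V_1)\approx\sigma^4\partial_1^2\log\rho(Z).$$

Lemma 1 with $a=4<s$ gives $r(Z_1)\approx r(V_1)$. On $S$, the function $\partial_1^2\log\rho$ is then an $L^2$ limit of functions of $z_1$. Such functions form a closed subspace, which contradicts the choice of $S$. ∎

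### B.8 Proof of Proposition 3

Let $\mathbb E_0$ denote posterior expectation given $X$ under the prior $\varphi$. The posterior coordinates are independent Gaussians with variance $\sigma^2/(1+\sigma^2)$. For $\sigma<1$ and $j=1,2$,

$$|\mathbb E_0e^{\mathrm ijZ_1/\ell}|\le e^{-1/(4\delta^2)}.$$

Bayes' formula and $\sin^2x=(1-\cos2x)/2$ give

$$\mathbb E[f_1(Z)\mid X]=\tfrac12\delta\ell^s\big(\mathbb E_0\sin Z_2+o(1)\big),$$

uniformly in $X$. By accuracy, $\mathbb E_0\sin Z_2-\sin V_2\to0$ in $L^2$. Conditioning on $V$ yields

$$\widetilde f_1(V)=\tfrac12\delta\ell^s\big(\sin V_2+o_{L^2}(1)\big).$$

The lower bound on the output density keeps $\sin V_2$ at a fixed positive $L^2$ distance from all functions of $V_1$. This proves the proposition.

For the accompanying upper bound, note that $[f_1]_s\le1$ and that each moment of $Z$ is bounded along the family. At $\tau=L\sigma$, we have $\sup_{|y|\le\tau^{-1/2}}\operatorname{osc}_\tau(y)=O(\delta)$. These are the only properties of $\rho$ used in Appendix B.2. With raw responses, that argument applies with $F(z)=\mathbb E\psi(f_i(z)+\eta_i+\sigma\epsilon_i')$ and $D=0$. The required lower bound on the output density follows from (7). ∎
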